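# Skipping, resonance, and generic superlinear convergence in the Riemannian symmetric rank-one trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric rank-one (SR1) trust-region method skips its update when the normalized denominator is below a tolerance $\nu$. Its classical superlinear convergence theory assumes that this never happens. The method is analyzed here with no restriction on the skipped updates, for $C^3$ objectives on Riemannian manifolds. Consider a run that converges to a nondegenerate minimizer with vanishing steps and bounded Hessian approximations, and let $\nu$ be below an explicit threshold determined by that bound and by the Hessian. Such a run converges one-step q-superlinearly unless it ends in a *resonance*, in which all late updates are skipped and the limiting iteration matrix has two opposite eigenvalues. For any fixed initial data and almost every objective, resonance does not occur in such a run, provided that interior steps are exact or that the vector transport is by parallelization. With exact interior steps, the Hessian approximations then also converge to the true Hessian. A local version of the alternative, for a sufficiently large multiple of the identity as initial approximation, needs no hypothesis on the iterates and covers non-isolated minimizers with the Polyak–Łojasiewicz property. Examples show that neither the exception nor the restriction on $\nu$ can be dropped.

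**Key words:** Riemannian optimization; symmetric rank-one update; trust region; skipping rule; superlinear convergence; prevalence

**Mathematics Subject Classification:** 65K05, 90C48, 90C53

## 1 Introduction

Let $f$ be a real-valued $C^3$ function on a $d$-dimensional Riemannian manifold $\mathcal M$. The SR1 trust-region method addresses the problem

$$\min_{x\in\mathcal M} f(x) \tag{1}$$

using only function values and gradients. The denominator of its update can vanish, so the update is skipped when a certain cosine is smaller than a tolerance $\nu$; see [NW06, §6.2].

The classical rate results set this safeguard aside by hypothesis. Conn, Gould and Toint [CGT91] proved that the SR1 matrices converge to the Hessian if the denominators pass the test and the steps are uniformly linearly independent. Kelley and Sachs [KS98] gave a local theory under a similar independence condition. Khalfan, Byrd and Schnabel [KBS93] dispensed with independence, and Byrd, Khalfan and Schnabel [BKS96] obtained $(d+1)$-step q-superlinear convergence of the trust-region method. Huang, Absil and Gallivan [HAG15] carried that theorem over to manifolds and inexact subproblem solves. The last two results assume that the matrices are bounded and that no update is skipped. The support offered for the second assumption is experimental. Later work obtains explicit superlinear rates by adding a correction [YLZC21] or a regularization [WFO25] to the method.

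This paper determines what happens in the algorithm of [HAG15] when updates are skipped. There are three results.

The first (Theorem 3.7) concerns runs that converge to a nondegenerate minimizer, with vanishing steps and bounded matrices. If $\nu$ is below an explicit threshold, the convergence is one-step q-superlinear, with a single exception. In the exceptional case, all late updates are skipped and two eigenvalues of the limiting iteration matrix are exactly opposite. Thus infinitely many executed updates, however sparse, suffice for superlinear convergence. With $\nu\approx1.5\cdot10^{-8}$, as in [HAG15], the threshold allows the norms of the Hessian and its approximations to exceed the least eigenvalue of the Hessian by a factor $10^7$ for truncated conjugate gradients (CG), and $10^{14}$ for exact solves.

The second (Theorem 4.5) removes the exception for almost every objective, in the sense of prevalence [HSY92]. The starting point and the initial matrix are arbitrary but fixed. We require either exact interior steps or a vector transport by parallelization, which includes the Euclidean case. With exact interior steps, the matrices moreover converge to the true Hessian. This is the conclusion of [CGT91], obtained without assuming independent steps or the absence of skipping.

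The third (Theorem 3.8) is local and assumes nothing about the iterates. It gives the same alternative when the initial matrix is a multiple of the identity that dominates the Hessian and $\nu$ is below a threshold that depends only on the Hessian. The minimizers may be non-isolated, as long as the Polyak–Łojasiewicz inequality holds.

Several classical ideas enter the proofs. Our estimate on the updates plays the role of bounded deterioration in [BDM73], and yields convergence of the matrices, which Ge and Powell [GP83] proved for the BFGS and DFP updates. We also use a Perron-type theorem on difference equations [Cof64], and cone and weighted-norm arguments from stable manifold theory. The geometry of non-isolated minimizers is taken from [RB23].

Section 2 recalls the method. Section 3 contains the deterministic analysis, and Section 4 treats almost every objective. Section 5 gives examples, and Section 6 concludes.

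## 2 The Riemannian SR1 trust-region method

### 2.1 Statement of the algorithm

Let $R$ be a retraction and $\mathcal T$ an associated isometric vector transport, both smooth; see [AMS08]. The following is Algorithm 1 of [HAG15].

**Algorithm 1 (RTR-SR1).** Choose $x_0$, a symmetric operator $B_0$ on $\mathrm T_{x_0}\mathcal M$, $\Delta_0>0$, $\nu\in(0,1)$, $c\in(0,0.1)$ and $0<\tau_1<1<\tau_2$. While $g_k=\operatorname{grad}f(x_k)\ne0$:

1. Choose $s_k$ with $|s_k|\le\Delta_k$ that approximately maximizes $\mathrm{pred}_k=-\langle g_k,s_k\rangle-\frac12\langle s_k,B_ks_k\rangle$.
2. Set $\mathrm{ared}_k=f(x_k)-f(R_{x_k}(s_k))$ and $\rho_k=\mathrm{ared}_k/\mathrm{pred}_k$.
3. Set $y_k=\mathcal T_{s_k}^{-1}\operatorname{grad}f(R_{x_k}(s_k))-g_k$ and $r_k=y_k-B_ks_k$. If
$$|\langle s_k,r_k\rangle|<\nu|s_k||r_k|, \tag{2}$$
*skip* the update by setting $U_k=0$. Otherwise *execute* it by setting $U_k=r_k\langle r_k,\cdot\rangle/\langle s_k,r_k\rangle$, read as $0$ if $r_k=0$.
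4. If $\rho_k>c$, *accept* the step: $x_{k+1}=R_{x_k}(s_k)$ and $B_{k+1}=\mathcal T_{s_k}(B_k+U_k)\mathcal T_{s_k}^{-1}$. Otherwise set $x_{k+1}=x_k$ and $B_{k+1}=B_k+U_k$.
5. Set $\Delta_{k+1}=\tau_2\Delta_k$ if $\rho_k>3/4$ and $|s_k|\ge0.8\Delta_k$. Set $\Delta_{k+1}=\tau_1\Delta_k$ if $\rho_k<0.1$. Otherwise keep the radius.

We always impose the accuracy conditions of [HAG15]. For some $\kappa_1,\kappa_2\in(0,1]$ and $\theta>0$,

$$\mathrm{pred}_k\ge\kappa_1|g_k|\min\{\Delta_k,\kappa_2|g_k|/\|B_k\|\}, \tag{3}$$

$$B_ks_k=-g_k+\delta_k,\quad|\delta_k|\le|g_k|^{1+\theta},\qquad\text{whenever }|s_k|\le0.8\Delta_k. \tag{4}$$

Steps with $|s_k|\le0.8\Delta_k$ are called *interior*. We say that *interior steps are exact* if (4) holds with $\delta_k=0$.

The usual solvers also satisfy

$$\langle s_k,g_k+B_ks_k\rangle\le0. \tag{5}$$

For a global solution of the subproblem, $(B_k+\lambda I)s_k=-g_k$ with $\lambda\ge0$ and $B_k+\lambda I\succeq0$, which gives (5). Truncated CG returns $s_k=s'+\tau p$ with $\langle s',g_k+B_ks'\rangle=\langle s',B_kp\rangle=0$. The left side of (5) is then the derivative of the model at $s_k$ in the direction $\tau p$, which is nonpositive.

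### 2.2 Representation in coordinates

Near a stationary point, we express points in a chart centered there and tangent vectors in a smooth orthonormal frame. The two are chosen to agree at the center. Let $g(x)$ and $H(x)$ represent the gradient and the Hessian, and put $H=H(0)$. We write $a\lesssim b$ for $a\le Cb$ with a constant $C$ independent of the iteration, and $a\asymp b$ when $a\lesssim b\lesssim a$.

The transport along $s$ from $x$ is an orthogonal matrix $T(x,s)=I+O(|s|)$. A small step $s$ is a smooth function of $x$ and $x'=R_x(s)$, with linearization $x'-x$ at the origin. For small $x_k$ and $s_k$,

$$y_k=H(x_k)s_k+O\big((|g_k|+|s_k|)|s_k|\big), \tag{6}$$

$$\mathrm{pred}_k-\mathrm{ared}_k=\tfrac12s_k^T(H-B_k)s_k+O\big((|x_k|+|s_k|)|s_k|^2\big). \tag{7}$$

Both follow from Taylor's theorem. For (6), the derivative of $s\mapsto T(x,s)^Tg(R_x(s))$ at $0$ differs from $H(x)$ by terms linear in $g(x)$. For (7), the Hessian of $s\mapsto f(R_x(s))$ is Lipschitz in $(x,s)$ and equals $H$ at $(0,0)$.

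## 3 Convergence analysis with skipped updates

### 3.1 Notation and assumptions

Runs are infinite unless stated otherwise. Let the chart be centered at a local minimizer, and put $h(x)=(f(x)-f(0))^{1/2}$ and $h_k=h(x_k)$. The minimizer has the *Polyak–Łojasiewicz (PL) property* if $h(x)\lesssim|g(x)|$ nearby. Every nondegenerate minimizer has it.

By [RB23, §2], under the PL property the nearby stationary points form a submanifold $\mathcal S$ of minimizers, whose tangent spaces are the kernels of the Hessian. Moreover, $h(x)\asymp|g(x)|\asymp\operatorname{dist}(x,\mathcal S)$. If $N$ is the orthogonal projector onto $\ker H$, it follows that

$$|Ng(x)|\lesssim|x|\,|g(x)|. \tag{8}$$

Indeed, let $\pi\in\mathcal S$ be nearest to $x$. Then $g(x)$ is within $O(|x-\pi|^2)$ of the range of $H(\pi)$. This range is Lipschitz in $\pi\in\mathcal S$ because the rank is constant.

Let $\mu$ and $L$ be the least positive and the largest eigenvalue of $H$. The Kantorovich inequality, applied to $H^{1/2}v$, gives

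$$\min_{0\ne v\in\operatorname{range}H}\frac{v^THv}{|v||Hv|}=\nu_*:=\frac{2\sqrt{\mu L}}{\mu+L}\ge\sqrt{\mu/L}. \tag{9}$$

For a run with $x_k\to x^*$ and $B_k\to B_*$, we distinguish two behaviors.

**(S)** *Superlinear:* $\operatorname{dist}(x_{k+1},x^*)/\operatorname{dist}(x_k,x^*)\to0$.

**(R)** *Resonant:* all but finitely many updates are skipped, $\operatorname{dist}(x_k,x^*)^{1/k}\to a\in(0,1)$, and there are vectors $v_+,v_-$ with
$$\operatorname{Hess}f(x^*)\,v_\pm=(1\pm a)B_*v_\pm\ne0.$$

When $B_*$ is invertible, the last condition says that both $a$ and $-a$ are eigenvalues of $I-B_*^{-1}\operatorname{Hess}f(x^*)$.

The following two assumptions are used only where they are named.

**Assumption 3.1.** *The iterates converge to a nondegenerate local minimizer $x^*$, $s_k\to0$, and $M:=\max\{L,\limsup_k\|B_k\|\}$ is finite.*

This follows from the hypotheses of [HAG15, Theorem 3.18]. In particular, $s_k\to0$ is Lemma 3.6 there, and in $\mathbb R^d$ it is a consequence of $x_k\to x^*$.

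**Assumption 3.2.** *At least one of the following holds:*

- *(a) $\nu\le\kappa_1\kappa_2\mu^2/(18M^2)$;*
- *(b) condition (5) holds and $\nu\le\mu/(5M)$;*
- *(c) the subproblems are solved globally and $\nu\le\frac16\sqrt{\mu/M}$;*
- *(d) the radius is reduced only finitely often and $\nu<\nu_*$.*

### 3.2 Total size of the updates

We begin with a lemma on matrices. It says that all but $d$ of the updates are paid for by the variation of the Hessian. Write $\lambda_-(E)=\max\{0,-\lambda_{\min}(E)\}$.

**Lemma 3.1.** *Let $E_{k+1}=T_k(E_k+U_k)T_k^T+W_k$ for $0\le k<n$, where $E_k,W_k$ are symmetric $d\times d$ matrices and $T_k$ is orthogonal. Suppose that for each $k$ either $U_k=0$ or*

$$U_k=-\frac{E_ks_ks_k^TE_k}{s_k^TE_ks_k},\qquad|s_k^TE_ks_k|\ge\nu|s_k||E_ks_k|>0.$$

*Put $V=\sum_k\|W_k\|$. With constants depending only on $d$ and $\nu$,*

$$\|E_n\|+\sum_k\|U_k\|\lesssim\|E_0\|+V,\qquad\lambda_-(E_n)\lesssim\lambda_-(E_0)+V.$$

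*Proof.* Consider one nonzero update. Drop the index, take $|s|=1$, and put $r=|Es|$. Then $\|U\|\le r/\nu$. The matrix $P=I-s(Es)^T/(s^TEs)$ has norm at most $2/\nu$, and

$$E':=E+U=P^TE=P^TEP,\qquad E's=0.$$

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $E$, with $\sigma_{d+1}=0$, and let $\sigma_i'$ be those of $E'$. Let $p$ be the largest index with $\sigma_p>\nu r/2$; it exists because $\sigma_1\ge r$. With $K=6/\nu^2$, we claim that

$$\sigma_i'\le\sigma_i+K\sigma_p\quad(i<p),\qquad\sigma_i'\le K\sigma_{i+1}\quad(i\ge p). \tag{10}$$

The first inequality follows from $\|U\|\le r/\nu$. For the second, let $Y$ be spanned by eigenvectors of $E$ belonging to $\sigma_{i+1},\dots,\sigma_d$, and let $s_\perp$ be the component of $s$ orthogonal to $Y$. Then

$$\nu r\le|s^TEs|\le|s_\perp|r+\sigma_{i+1}\le|s_\perp|r+\nu r/2,$$

so $|s_\perp|\ge\nu/2$. A unit vector of $Y+\mathbb Rs$ therefore has the form $\alpha s+w$ with $w\in Y$, $|\alpha|\le2/\nu$ and $|w|\le3/\nu$. Its image under $E'$ is $P^TEw$, of norm at most $K\sigma_{i+1}$. Since $\dim(Y+\mathbb Rs)=d-i+1$, the minimax principle gives (10).

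Let $\omega_i=(1+2K)^{i-1}$ and $\Phi_j(E)=\sum_{i>j}\omega_i\sigma_i$. We have $K\sum_{i<p}\omega_i\le\omega_p/2$ and $K\omega_i\le\omega_{i+1}$. Hence (10) yields

$$\Phi_j(E')\le\Phi_j(E)-\sigma_p/2\le\Phi_j(E)-\nu^2\|U\|/4\qquad\text{if }p>j,$$

$$\Phi_{j-1}(E')\le\Phi_j(E)\qquad\text{if }p\le j.$$

Start with $j=d$, so that $\Phi_j(E_0)=0$. Whenever $p\le j$, call the update exceptional and lower $j$ by one. This happens at most $d$ times. Orthogonal conjugation preserves $\Phi_j$, and adding $W_k$ raises it by at most $d\omega_d\|W_k\|$. As $\Phi_j\ge0$, the other updates have total norm at most $4d\omega_dV/\nu^2$.

An exceptional update has norm at most $\|E_k\|/\nu$, and it multiplies $\lambda_-$ by at most $\|P\|^2\le4/\nu^2$. Any other update, and any $W_k$, raises the norm and $\lambda_-$ by at most its own norm. Both estimates follow. □

**Lemma 3.2.** *Suppose that $x_k$ and $s_k$ are small for $m\le k<n$, and let $V=\sum_{k=m}^{n-1}(|g_k|+|s_k|)$. Then*

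$$\|B_n-H(x_n)\|+\sum_{k=m}^{n-1}\|U_k\|\lesssim\|B_m-H(x_m)\|+V,$$

$$\lambda_-(B_n-H(x_n))\lesssim\lambda_-(B_m-H(x_m))+V.$$

*In particular, if $x_k$ converges and $\sum_k(|g_k|+|s_k|)<\infty$, then $\sum_k\|U_k\|<\infty$ and $B_k$ converges.*

*Proof.* For $s\ne0$, the symmetric matrix $(ws^T+sw^T)/|s|^2-(w^Ts)ss^T/|s|^4$ maps $s$ to $w$ and has norm at most $3|w|/|s|$. By (6), there are thus symmetric matrices $H_k=H(x_k)+O(|g_k|+|s_k|)$ with $H_ks_k=y_k$ for $k<n$. Put $H_n=H(x_n)$.

Apply Lemma 3.1 to $E_k=B_k-H_k$, with $T_k=T(x_k,s_k)$ at accepted steps and $T_k=I$ otherwise. Here $r_k=-E_ks_k$ and $W_k=T_kH_kT_k^T-H_{k+1}$, so $\sum\|W_k\|\lesssim V$. For the last assertion, the $B_k$ are bounded, and therefore $B_{k+1}-B_k=U_k+O(|s_k|)$. □

We will repeatedly use the fact that

$$\|U_k\|\ge|r_k|/|s_k|\quad\text{whenever the update is executed.} \tag{11}$$

### 3.3 Classification of convergent runs

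In this section the chart is centered at the limit $x^*$.

**Lemma 3.3.** *Under Assumption 3.1, $\sum_k(|g_k|+|s_k|)<\infty$, and $|s_k|\lesssim|g_k|$ at accepted steps.*

*Proof.* Consider large $k$. By (3), $\mathrm{pred}_k\gtrsim h_k\min\{\Delta_k,h_k\}$. By (7), $|\mathrm{pred}_k-\mathrm{ared}_k|\lesssim\Delta_k^2$. So the radius is reduced only when $\Delta_k\gtrsim h_k$. Since $h_k$ is nonincreasing, $\Delta_k\gtrsim h_k$ throughout.

At an accepted step we thus have $h_{k+1}\le qh_k$ for a fixed $q<1$, and $|s_k|\lesssim|x_k|+|x_{k+1}|\lesssim h_k$. The sum over accepted steps is therefore finite.

The radius increases only at accepted steps, and by at most $(\tau_2-1)|s_k|/0.8$. Its total increase is finite, hence so is its total decrease. A rejected step decreases it by $(1-\tau_1)\Delta_k\gtrsim|g_k|+|s_k|$. □

The next lemma rests on the observation that a step on which the model predicts poorly cannot trigger the skipping rule.

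**Lemma 3.4.** *Under Assumption 3.1, each of (a), (b), (c) in Assumption 3.2 implies (d).*

*Proof.* By (9), each implies $\nu<\nu_*$. Suppose that $\rho_k<0.1$ for infinitely many $k$, and consider these indices. Rescale $s_k,g_k,\Delta_k$ by $1/|s_k|$ and drop the index, so that $|s|=1$. We omit terms that tend to zero; the final comparisons with $\nu$ have a fixed margin.

Put $Q=s^THs\ge\mu$ and $D=s^T(H-B)s$. By (6) and (7),

$$r=(H-B)s,\qquad|r|\le2M,\qquad D\ge1.8\,\mathrm{pred},\qquad\mathrm{pred}=-g^Ts-\tfrac12(Q-D)\ge0.$$

(a) If $D\le Q/2$, then $|g|\ge\mu/4$, and (3) gives $\mathrm{pred}\ge\kappa_1\kappa_2\mu^2/(16M)$. Hence $D\ge9\kappa_1\kappa_2\mu^2/(80M)$. This also holds if $D>Q/2$. Thus $D/|r|\ge9\kappa_1\kappa_2\mu^2/(160M^2)>\nu$.

(b) By (5), $\mathrm{pred}\ge\frac12(Q-D)$. Hence $D\ge9Q/19$, and $D/|r|\ge9\mu/(38M)>\nu$.

(c) Again $D\ge9Q/19$. Let $\lambda$ be the multiplier, $Z=s^T(B+\lambda I)s$, and $\chi=\sqrt{M/\mu}\ge1$. Then $Z+\lambda=2\,\mathrm{pred}\le10D/9$. Since $0\preceq B+\lambda I\preceq(M+\lambda)I$ and $M\le\chi^2Q$,

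$$|r|\le|Hs|+\sqrt{(M+\lambda)Z}+\lambda\le\chi Q+\chi\sqrt{QZ}+\sqrt{\lambda Z}+\lambda\le5.4\,\chi D.$$

Thus $D/|r|\ge1/(5.4\chi)>\nu$.

In each case the update is executed for all large such $k$, and $|r|\ge D$ is bounded away from zero. By (11), this contradicts Lemmas 3.2 and 3.3. □

We need a special case of the Perron-type results in [Cof64], and include the short proof.

**Lemma 3.5.** *Let $\Gamma$ be symmetric, and let nonzero vectors satisfy $\gamma_{k+1}=\Gamma\gamma_k+o(|\gamma_k|)$. Then there is $a\ge0$ such that $\operatorname{dist}(\gamma_k,\ker(\Gamma^2-a^2I))=o(|\gamma_k|)$ and $|\gamma_{k+1}|/|\gamma_k|\to a$.*

*Proof.* Let $b_-<b_+$ be consecutive moduli of eigenvalues. Split $\gamma_k=u_k+w_k$ into its spectral parts with moduli at least $b_+$ and at most $b_-$. Then

$$|u_{k+1}|\ge b_+|u_k|-o(|\gamma_k|),\qquad|w_{k+1}|\le b_-|w_k|+o(|\gamma_k|).$$

Unless $u_k=o(|w_k|)$, the ratio $q_k=|w_k|/|u_k|$ is at most some $C>0$ infinitely often. Whenever $q_k\le C$, we have $q_{k+1}\le(b_-/b_+)q_k+o(1)$. So $q_k$ eventually stays below $C$ and tends to zero. At every gap, one side is thus negligible, and a single modulus $a$ dominates. □

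**Lemma 3.6.** *Suppose that $x_k$ converges to a PL minimizer $x^*$, that $\sum_k(|g_k|+|s_k|)<\infty$, that $|s_k|\lesssim|g_k|$, and that the radius is reduced only finitely often. Suppose also that $H$ or $B_*=\lim B_k$ is invertible. Then (S) holds, or (R) holds, or there are a vector $v$ and a number $t\in(-1,1)$ with*

$$Hv=(1-t)B_*v\ne0,\qquad v^THv\le\nu|v||Hv|. \tag{12}$$

*Proof.* The radii are bounded away from zero, so all late steps are accepted and interior. By (3), $h_{k+1}\le qh_k$ for large $k$, with $q<1$. Consequently $|g_k|\lesssim|x_k|\lesssim\sum_{j\ge k}|s_j|\lesssim|g_k|$.

Put $\gamma_k=(H^\dagger)^{1/2}g_k$, where $\dagger$ denotes the pseudoinverse. By (8), (6) and (4), with errors $o(|g_k|)$,

$$g_k\approx H^{1/2}\gamma_k,\qquad\gamma_{k+1}\approx\gamma_k+H^{1/2}s_k,\qquad B_*s_k\approx-g_k. \tag{13}$$

We claim that $s_k\approx-Jg_k$ for a symmetric matrix $J$. If $B_*$ is invertible, take $J=B_*^{-1}$. Otherwise let $A=H^{-1/2}B_*H^{-1/2}$, so that $AH^{1/2}s_k\approx-\gamma_k$. The components of $\gamma_k$ and $\gamma_{k+1}$ in $\ker A$ are then $o(|g_k|)$. By (13), so is that of $H^{1/2}s_k$. Hence $J=H^{-1/2}A^\dagger H^{-1/2}$ works.

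Apply Lemma 3.5 with $\Gamma=I-H^{1/2}JH^{1/2}$. Since $|\gamma_k|\asymp h_k\asymp|x_k|$, we have $|x_k|^{1/k}\to a\le q<1$. If $a=0$, then (S) holds.

Let $a>0$. At an accepted interior step,

$$r_k=T(x_k,s_k)^Tg_{k+1}-\delta_k. \tag{14}$$

So $|r_k|\gtrsim|g_k|\gtrsim|s_k|$. By (11) and Lemma 3.2, all late updates are skipped.

If $\Gamma\gamma=t\gamma$ with $\gamma\ne0$ and $t=\pm a$, then $v=JH^{1/2}\gamma$ satisfies

$$B_*v=H^{1/2}\gamma,\qquad Hv=(1-t)H^{1/2}\gamma\ne0.$$

Here we used that $t\ne1$ places $\gamma$ in the range of $H^{1/2}JH^{1/2}$. If both $a$ and $-a$ are eigenvalues of $\Gamma$, this gives (R).

Otherwise only one of them, say $t$, is an eigenvalue. Along a subsequence, $\gamma_k/|\gamma_k|$ tends to a corresponding eigenvector $\gamma$. Then $s_k/|\gamma_k|\to-v$ and, by (14), $r_k/|\gamma_k|\to tHv/(1-t)$. Passing to the limit in (2) gives (12). □

**Theorem 3.7.** *Under Assumptions 3.1 and 3.2, the operators $B_k$ converge, all late steps are accepted and interior, and exactly one of (S) and (R) holds. In particular, if infinitely many updates are executed, the convergence is one-step q-superlinear.*

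*Proof.* Lemmas 3.2–3.4 supply the hypotheses of Lemma 3.6. Since $\nu<\nu_*$, (9) excludes (12). □

### 3.4 Local convergence without hypotheses on the iterates

**Theorem 3.8.** *Let $\bar x$ be a PL minimizer with nonzero Hessian, and define $\mu,L,\nu_*$ at $\bar x$. Let $\nu<\nu_*$, $\beta\ge L$ and $\Delta_0>0$. If $B_0=\beta I$ and $x_0$ is close enough to $\bar x$, then every step is accepted and the radius is never reduced. The run either stops at a local minimizer, or converges to one with $B_k$ convergent and with (S) or (R). If $\bar x$ is nondegenerate, an infinite run satisfies Assumptions 3.1 and 3.2(d).*

*Proof.* Center the chart at $\bar x$. We choose a large $\bar M$, then a small $\epsilon$, and then the neighborhood of $\bar x$. We show by induction that

$$\|B_j\|\le\bar M,\qquad B_j\succeq H-\epsilon I,\qquad\|(B_j-\beta I)N\|\le\epsilon,\qquad\Delta_j\ge\Delta_0, \tag{15}$$

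and that $|x_j|\le C|x_0|$ for a fixed large $C$. These hold for $j=0$. Suppose that they hold for $j\le k$.

Splitting along $\operatorname{range}H\oplus\ker H$ shows that $B_j\succeq\frac\mu2I$. As $\mathrm{pred}_j\ge0$, this gives $|s_j|\le4|g_j|/\mu$. The step is therefore interior, and (4) gives $|s_j|\asymp|g_j|$. By (3) and (7),

$$\mathrm{pred}_j\gtrsim|g_j|^2\gtrsim|s_j|^2,\qquad\mathrm{ared}_j\ge\mathrm{pred}_j-\epsilon|s_j|^2.$$

For small $\epsilon$ we get $\rho_j\ge1/2$. So the step is accepted, the radius is not reduced, and $h_{j+1}\le qh_j$ with a fixed $q<1$. It follows that

$$\sum_{j\le k}(|g_j|+|s_j|)\lesssim|x_0|,\qquad\sum_{j\le k}|g_j|^\theta\lesssim|x_0|^\theta,$$

with constants independent of $C$. This gives the bound on $x_{k+1}$.

By Lemma 3.2, $\|B_{k+1}\|$ and $\sum_{j\le k}\|U_j\|$ are bounded by a constant independent of $\bar M$, plus $O(|x_0|)$. Since $\beta I\succeq H$, the same lemma gives $B_{k+1}\succeq H-O(|x_0|)I$. For an executed update, (14), (8) and (11) give

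$$\|U_jN\|\le\frac{|Nr_j|}{\nu|s_j|}\lesssim|x_0|\,\|U_j\|+|g_j|^\theta.$$

Summing $B_{j+1}-B_j=U_j+O(|s_j|)$, we obtain $\|(B_{k+1}-\beta I)N\|\lesssim|x_0|+|x_0|^\theta$. This closes the induction.

An infinite run thus converges to a PL minimizer $x^*$ with $|x^*|\lesssim|x_0|$, and $B_*$ is positive definite. Lemma 3.6 applies at $x^*$. Suppose that $v$ satisfies (12), with $H(x^*)$ in place of $H$. Then $B_*v$ lies in the range of $H(x^*)$, so $|NB_*v|\lesssim|x_0||v|$. By (15), $|Nv|\lesssim(\epsilon+|x_0|)|v|$. By (9), the cosine between $v$ and $H(x^*)v$ is then at least $\nu_*-O(\epsilon+|x_0|)>\nu$, a contradiction. The last assertion of the theorem follows from the bounds above. □

## 4 Almost every objective

Throughout this section we fix $x_0$, $B_0$, the parameters of Algorithm 1, and a solver. The solver is any Borel function of $(x_k,g_k,B_k,\Delta_k)$ that satisfies (3) and (4).

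### 4.1 Random perturbations

Fix a countable atlas and a smooth function $\psi$ on $\mathbb R^d$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Take a chart $z$, a rational center $z_0$, and a rational radius $\epsilon$ such that the closed ball $|z-z_0|\le2\epsilon$ lies in the chart. To these data associate the space

$$\{\psi((z-z_0)/\epsilon)\,P(z):P\text{ a polynomial of degree at most }2\}.$$

We call $\{|z-z_0|<\epsilon\}$ its *core* and $\{|z-z_0|\le2\epsilon\}$ its *support*. Enumerate these spaces as $V_1,V_2,\dots$

Let $p_i$ be independent and uniformly distributed in balls of $V_i$ centered at $0$. The radii are positive and decrease so fast that $\sum_ip_i$ converges with all derivatives on compact sets, uniformly in the choice of the $p_i$. They may be arbitrarily small.

A property holds for *almost every $f$* if, for every $f_0\in C^3(\mathcal M)$, it holds with probability one for $f=f_0+\sum_ip_i$. Such a property is prevalent in the sense of [HSY92] in each $C^r(\mathcal M)$, $3\le r\le\infty$. The events below are measurable, since they are defined by countably many conditions on Borel functions of $f$.

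For $p\in V_i$, we write $f+p$ for the outcome in which $p_i$ is replaced by $p_i+p$.

**Lemma 4.1.** *Every event $\mathcal E$ of positive probability contains an outcome $f$ such that, for every $i$, the set $\Sigma_i=\{p\in V_i:f+p\in\mathcal E\}$ has positive Lebesgue measure in every neighborhood of $0$.*

*Proof.* Almost every point of a measurable subset of $V_i$ is a density point. By Fubini's theorem, the property holds for each $i$ at almost every outcome in $\mathcal E$. There are countably many $i$. □

The *evaluation points* of a run are $x_0$ and the points $R_{x_k}(s_k)$.

**Lemma 4.2.** *For almost every $f$, no evaluation point is stationary. In particular, the run is infinite.*

*Proof.* Otherwise, for some $j$, there is a positive probability that the $j$th evaluation point is the first stationary one. Take $f$ from Lemma 4.1 and call this point $x$. It differs from the earlier ones. Choose $V_i$ with $x$ in its core and the earlier points outside its support. For $p\in\Sigma_i$, the $j$th evaluation point is still $x$, so $\operatorname{grad}p(x)=0$. Thus $\Sigma_i$ lies in a proper subspace, a contradiction. □

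The next two proofs use the same reduction. Suppose that the conclusions of Theorem 3.7 hold on an event $\mathcal E$ of positive probability. After shrinking $\mathcal E$, we may assume that no evaluation point is stationary and that all steps from a common index onward are accepted and interior. By Egorov's theorem, we may also assume that $(x_k,B_k)$ and $|s_k|$ converge uniformly on $\mathcal E$.

Take $f$ from Lemma 4.1, let $x^*,B_*,H$ refer to its run, and center the chart at $x^*$. Uniform convergence has the following consequence for each $\eta>0$ and all large $k$. If a run in $\mathcal E$ shares the state $(x_k,B_k)$ with the run of $f$, then

$$|x_j|\le\eta,\qquad|s_j|\le\eta,\qquad\|B_j-B_*\|\le\eta\qquad(j\ge k). \tag{16}$$

We put $A=H^{-1/2}B_*H^{-1/2}$. When two runs are compared, the second is marked with primes, and $[X]=X-X'$. Two runs that satisfy (16) and accept step $j$ obey

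$$[s_j]=[x_{j+1}]-[x_j]+O\big(\eta(|[x_j]|+|[x_{j+1}]|)\big). \tag{17}$$

Constants below are independent of $\eta$, $k$ and the radius $\epsilon$.

### 4.2 Resonance has probability zero

A resonant run stops updating after finitely many evaluations. We can then change the Hessian at the limit without affecting these evaluations, and it remains to control the transport along the rest of the run.

Recall from [HAG15, §2.3.1] that $\mathcal T$ is *by parallelization* near $x^*$ if $T(x,s)=I$ there in a suitable orthonormal frame.

**Lemma 4.3.** *The following event has probability zero: Assumptions 3.1 and 3.2 hold, (R) holds, and either interior steps are exact or $\mathcal T$ is by parallelization near $x^*$.*

*Proof.* Suppose otherwise. In the reduction above, we may also assume that from the common index onward all updates are skipped and $h_{j+1}\le qh_j$, with a common $q<1$.

*A one-parameter family.* Fix a small $\eta$ and then a large $k$. Choose $V_i$, from a fixed chart $z$ and with small radius $\epsilon$, whose core contains $x^*$ and whose support avoids the evaluation points up to $x_k$.

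For small $p\in V_i$, the function $f+p$ has a unique stationary point $\xi(p)$ in the $\eta$-ball. This point lies in the core and is $C^1$ in $p$. By (16), it is the limit of the run when $p\in\Sigma_i$. Let $\phi_\xi\in V_i$ equal $\frac12|z-z(\xi)|^2$ on the core. Adding a small multiple of $\phi_{\xi(p)}$ to $p$ does not move $\xi(p)$.

Let $V'$ be a complement of $\mathbb R\phi_{x^*}$ in $V_i$. The map $(p,t)\mapsto p+t\phi_{\xi(p)}$ is a local $C^1$ diffeomorphism from $V'\times\mathbb R$ to $V_i$ at the origin. By Fubini's theorem, there are $p$ and an infinite set $\Theta\subset\mathbb R$ such that

$$f_t=f+p+t\phi_\xi\in\mathcal E\quad(t\in\Theta),\qquad\xi=\xi(p).$$

We may take all these perturbations smaller than $\eta$ in the $C^2$ norm. The Hessians at $\xi$ have the form $H^t=H^0+tG$, where the eigenvalues of $G$ have a positive lower bound independent of $\epsilon$.

*The limit matrices.* Let $B^t$ be the limit of the matrices for $f_t$. We claim that

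$$\|B^t-B^{t'}\|\lesssim\epsilon|t-t'|\qquad(t,t'\in\Theta). \tag{18}$$

The runs agree up to the first iterate $x_m$ in the support. Their matrices $B_m$ agree too, because the update is skipped. For a transport by parallelization, we use the corresponding frame and obtain $B^t=B_m$, which proves (18).

Suppose instead that interior steps are exact. For $j\ge m$, both runs satisfy $|x_j-\xi|+|s_j|\lesssim\epsilon q^{j-m}$. Since $|\operatorname{grad}\phi_\xi(x)|\lesssim|x-\xi|$,

$$[g_j]=H[x_j]+O\big(\eta|[x_j]|+\epsilon q^{j-m}|t-t'|\big).$$

Put $\gamma_j=H^{1/2}[x_j]$. Subtracting the equations $B_js_j=-g_j$ and using (17), we get

$$A\gamma_{j+1}-(A-I)\gamma_j=w_j,\qquad|w_j|\lesssim\eta(|\gamma_j|+|\gamma_{j+1}|)+\epsilon q^{j-m}(|t-t'|+\|[B_j]\|).$$

Fix $b\in(q,1)$ with $b|\alpha|\ne|\alpha-1|$ for every eigenvalue $\alpha$ of $A$. The norm $\|\gamma\|_b=\sum_{j\ge m}b^{m-j}|\gamma_j|$ is finite. Since $\gamma_m=0$, shifting the sequence multiplies this norm by $b$. For the components along an eigenvector of $A$ with eigenvalue $\alpha$, the triangle inequality therefore gives

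$$\big|\,b|\alpha|-|\alpha-1|\,\big|\;\|\gamma^\alpha\|_b\le\|w^\alpha\|_b.$$

Hence $\|\gamma\|_b\lesssim\|w\|_b$. The matrices change only by transport, so $\|[B_{j+1}]\|\le\|[B_j]\|+O(|\gamma_j|+|\gamma_{j+1}|)$. Thus $\sup_j\|[B_j]\|\lesssim\|\gamma\|_b$, and

$$\|\gamma\|_b\lesssim(\eta+\epsilon)\|\gamma\|_b+\epsilon|t-t'|.$$

For small $\eta$ and $\epsilon$, this proves (18).

*Monotonicity.* Let $\beta_1(t)\ge\dots\ge\beta_d(t)$ be the eigenvalues associated with the quotient $\mathcal Q_t(v)=v^TB^tv/v^TH^tv$. Let $t<t'$ be in $\Theta$ and suppose that $\mathcal Q_{t'}(v)\ge1/2$. By (18), for small $\epsilon$,

$$(\mathcal Q_t(v)-\mathcal Q_{t'}(v))\,v^TH^tv=v^T(B^t-B^{t'})v+\mathcal Q_{t'}(v)(t'-t)v^TGv>0.$$

By the minimax principle, $\beta_l(t)>\beta_l(t')$ whenever $\beta_l(t')\ge1/2$.

Resonance at $t$ requires two eigenvalues, both larger than $1/2$, with $1/\beta_l(t)+1/\beta_n(t)=2$. For each pair $(l,n)$, this holds for at most one $t\in\Theta$. So $\Theta$ is finite, a contradiction. □

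### 4.3 Convergence to the Hessian

If $B_*\ne H$, some error components can decay at most geometrically, and a superlinear run must avoid exciting them. The discontinuity of the skipping rule will be handled by counting the possible sequences of decisions.

We need a Lipschitz estimate for $U(s,r)=rr^T/(s^Tr)$. If the update is executed for both $(s,r)$ and $(s',r')$, then

$$\|U(s,r)-U(s',r')\|\lesssim\frac1{|s|}\Big(|r-r'|+\frac{|r'|}{|s'|}|s-s'|\Big). \tag{19}$$

Indeed, $U(s,r)=(|r|/|s|)F(s/|s|,r/|r|)$, where $F(u,w)=ww^T/(u^Tw)$ is bounded and Lipschitz on the set of unit pairs with $|u^Tw|\ge\nu$. Now apply $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v'|$ to both arguments. If $r$ or $r'$ vanishes, the boundedness of $F$ suffices.

**Lemma 4.4.** *Let interior steps be exact. The following event has probability zero: Assumptions 3.1 and 3.2 hold, (S) holds, and $B_*\ne\operatorname{Hess}f(x^*)$.*

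*Proof.* Suppose otherwise. In the reduction above, make the convergence in (S) uniform as well. Let $\Pi$ be the orthogonal projector onto $\ker(A-I)$. Since $A\ne I$, there is a unit vector $u$ with $\Pi u=0$.

*A one-parameter family.* Fix a small $\eta$ and then a large $k$. Only finitely many steps are rejected, so $x_k$ differs from all earlier evaluation points. Choose $V_i$ whose core contains $x_k$ and whose support is small and avoids those points and the ball $|x|\le|x_k|/2$. Choose $\phi\in V_i$ with $\operatorname{grad}\phi(x_k)=H^{1/2}u$.

By Fubini's theorem, there are $p\in V_i$ and a set $\Theta\subset\mathbb R$ of positive measure with $f+p+t\phi\in\mathcal E$ for $t\in\Theta$. We take these perturbations so small that they create no stationary point in the support.

All these runs share $x_{k-1}$, $B_{k-1}$, $s_{k-1}$ and $x_k$. By (16), they converge to $x^*$. By uniformity in (S), they satisfy $|x_{j+1}|\le\eta|x_j|$ for $j\ge k-1$, and

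$$e_n:=\sup_{t\in\Theta}|x_n|\quad\text{satisfies}\quad e_n^{1/n}\to0. \tag{20}$$

In particular, $|s_j|\asymp|x_j|$, and the iterates after $x_k$ lie in a ball on which the perturbations vanish.

*Separation of two runs.* Let $t,t'\in\Theta$ produce the same skipping decisions at steps $k-1,\dots,n-1$. Define

$$\gamma_k=H^{-1/2}[g_k]=(t-t')u,\qquad\gamma_j=H^{1/2}[x_j]\quad(j>k),\qquad b_j=\|[B_j]\|\,|x_j|.$$

We have $[x_k]=0$, and $[g_j]=H[x_j]+O(\eta|[x_j]|)$ for $j>k$. Subtracting the equations $B_js_j=-g_j$ and using (17) gives

$$A\gamma_{j+1}=w_j+O\big(\eta(|\gamma_j|+|\gamma_{j+1}|)+b_j\big), \tag{21}$$

where $w_k=-\gamma_k$ and $w_j=(A-I)\gamma_j$ for $j>k$. In both cases $\Pi w_j=0$.

By (14) and (17), the differences $[s_j]$, $[r_j]$ and $[T(x_j,s_j)]$ are $O(|\gamma_j|+|\gamma_{j+1}|)$ for $j\ge k$. Also $|r_j'|\lesssim|s_j'|$. At step $k-1$, the only input to the update that differs is $r_{k-1}$, by $O(|\gamma_k|)$. Since the decisions agree, (19) and $|x_{j+1}|\le\eta|x_j|$ yield

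$$b_k\lesssim\eta|\gamma_k|,\qquad b_{j+1}\lesssim\eta\,(b_j+|\gamma_j|+|\gamma_{j+1}|)\quad(k\le j<n). \tag{22}$$

We claim that, for small $\eta$ and $k\le j\le n$,

$$|\Pi\gamma_j|\le\tfrac12|\gamma_j|,\qquad b_j\le\sqrt\eta\,|\gamma_j|.$$

This holds for $j=k$. If it holds for some $j<n$, then $|w_j|\gtrsim|\gamma_j|$, and (21) gives

$$|\gamma_j|\le C|\gamma_{j+1}| \tag{23}$$

with a fixed $C$. Applying $\Pi$ to (21) now gives $|\Pi\gamma_{j+1}|\lesssim\sqrt\eta\,|\gamma_{j+1}|$, and (22) gives $b_{j+1}\lesssim\eta|\gamma_{j+1}|$. The claim follows.

*Counting.* By (23), $|t-t'|\le C^{n-k}|\gamma_n|\lesssim C^{n-k}e_n$. There are at most $2^{n-k+1}$ sequences of decisions. The measure of $\Theta$ is therefore $O((2C)^{n-k}e_n)$, which tends to zero by (20). This is a contradiction. □

**Theorem 4.5.** *Fix the initial data, the parameters and a Borel solver satisfying (3) and (4). For almost every $f$, the run of Algorithm 1 is infinite, and if it satisfies Assumptions 3.1 and 3.2, then the following hold, whichever updates are skipped.*

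*(i) If interior steps are exact, or if $\mathcal T$ is by parallelization near $x^*$, then*
$$\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}\to0.$$

*(ii) If interior steps are exact, then $B_k\to\operatorname{Hess}f(x^*)$.*

*Proof.* The run is infinite by Lemma 4.2. Theorem 3.7 and Lemma 4.3 give (i). Lemma 4.4 then gives (ii). □

Part (i) covers the Euclidean method with every Borel solver that satisfies (3) and (4). For the initial data of Theorem 3.8 near a nondegenerate minimizer, Assumptions 3.1 and 3.2 hold automatically.

## 5 Examples

The examples are Euclidean, and the subproblems are solved globally.

**Example 5.1 (resonance occurs for every $\nu$).** On $\mathbb R^2$, let $f(x)=\frac12|x|^2$ and $a\in(0,1)$. Take $\Delta_0$ large and

$$B_0^{-1}=\operatorname{diag}(1-a,1+a),\qquad x_0=(\sqrt{1+a},\sqrt{1-a}).$$

As long as $B_k=B_0$, we have $x_k=a^k(\sqrt{1+a},(-1)^k\sqrt{1-a})$, $r_k=x_{k+1}$, $s_k^Tr_k=0$ and $\rho_k=1$. So every update is skipped, and the convergence is linear with ratio $a$. Assumptions 3.1 and 3.2(d) hold. Thus (R) cannot be deleted from Theorem 3.7, and Theorem 4.5 does not hold for every $f$.

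**Example 5.2 (the constant $\nu_*$ in (d) is sharp).** Let $H\succ0$ and $\nu>\nu_*$. By (9), there is $v$ with $v^THv=1<\nu|v||Hv|$. Take $x_0=v$, $B_0=H+Hvv^TH$, and $\Delta_0$ large. Let $f$ be within $\eta$ of $\frac12x^THx$ in the $C^2$ norm.

As long as $B_k=B_0$, the vectors $\gamma_k=H^{-1/2}g_k$ satisfy

$$\gamma_{k+1}=\tfrac12\Pi\gamma_k+O(\eta|\gamma_k|),$$

where $\Pi$ projects orthogonally onto $\mathbb RH^{1/2}v$. By induction, $s_k$ and $r_k$ make angles $O(\eta)$ with the lines $\mathbb Rv$ and $\mathbb RHv$, and $\rho_k=\frac32+O(\eta)$. For small $\eta$, every update is skipped, the radius is never reduced, and the convergence is linear. This holds for an open set of objectives.

**Example 5.3 (the order $\sqrt{\mu/M}$ in (c) is sharp).** On $\mathbb R^2$, let $f$ be within $\epsilon^2$ of $\frac12|x|^2$ in the $C^2$ norm. Take $x_0=(1,0)$, $\Delta_0=\epsilon$ and $B_0=\operatorname{diag}(\epsilon^{-2},-1)$.

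At an iterate with matrix $B_0$ and gradient $(g^1,g^2)$, put $\ell=\epsilon|g^1|$, $u=|g^2|/\ell$ and $w=\Delta/\ell$. Let $\bar u=1+\sqrt{3/c}$. We show that, for small $\epsilon$, the region

$$u\le\bar u,\qquad\tau_1/2\le w\le\tau_2(2\bar u+3)$$

is invariant as long as the matrix is unchanged. It contains the initial state.

In this region the step is on the boundary and its multiplier is bounded. Hence $s^1=-\epsilon^2g^1(1+O(\epsilon^2))$, $|s^2|=\ell(w+O(\epsilon))$ and $g^2s^2\le0$. Up to errors $O(\epsilon)$,

$$\mathrm{pred}/\ell^2=\tfrac12+uw+\tfrac12w^2,\qquad\mathrm{ared}/\ell^2=1+uw-\tfrac12w^2.$$

An accepted step multiplies $g^1$ by $1-\epsilon^2+O(\epsilon^3)$ and replaces $u$ by $|u-w|+O(\epsilon)$. A rejected step only multiplies $w$ by $\tau_1$.

If $w\le1/2$, then $\rho>1$. This preserves the lower bound on $w$ and shows that infinitely many steps are accepted. Acceptance implies

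$$(u-w)^2\le u^2+2-cw^2+O(\epsilon).$$

It therefore requires $w\le2\bar u+2$, which preserves the upper bound on $w$. If $w>\bar u-1$, the same inequality gives $(u-w)^2\le\bar u^2-1+O(\epsilon)$. If $w\le\bar u-1$, then $|u-w|\le\bar u-\tau_1/2$. So the bound on $u$ is preserved as well.

Throughout the region, $|s^Tr|\lesssim\ell^2$, $|s|\gtrsim\ell$ and $|r|\gtrsim\ell/\epsilon$. Every update is thus skipped if $\epsilon=c_0\nu$, where $c_0>0$ is small and depends only on $c,\tau_1,\tau_2$. The run converges to the minimizer, but not superlinearly, and $M/\mu\asymp\nu^{-2}$. This holds for an open set of objectives whose condition numbers are close to $1$.

## 6 Conclusion

For runs of RTR-SR1 that satisfy Assumptions 3.1 and 3.2, skipping can prevent one-step superlinear convergence only through an exact resonance. With exact interior steps or a transport by parallelization, this resonance is absent for almost every objective. With exact interior steps, the method then also recovers the Hessian. The examples show that an exceptional set and a restriction on $\nu$ are both necessary.

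Theorem 4.5 does not cover inexact steps combined with a general vector transport, nor non-isolated minimizers. In those settings, and for any prescribed objective, only the deterministic alternatives of Theorems 3.7 and 3.8 have been proved.
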